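# Unidentifiability of Linear Causal Abstraction: Rotations Align Wide Networks with Every Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** A standard way to argue that a neural network implements an algorithm is to assign a subspace of activations to each variable of the algorithm, and then check that swapping activations between inputs has the predicted effect. This test is known to be vacuous when arbitrary nonlinear changes of coordinates are allowed. We show that it remains vacuous for wide networks when only rotations are allowed and each variable gets a single direction. Fix any algorithm with finitely many discrete variables and any input distribution on a compact set. In a sufficiently wide multilayer perceptron that is deep enough to order the variables, there are orthonormal directions that pass the test with accuracy arbitrarily close to one. On a finite input space the accuracy is exactly one. The directions are chosen before training and work for every network within a constant relative distance of the initialization. They also read out the variables correctly, and the swaps change the activations by an arbitrarily small relative amount. In contrast, the location of a variable becomes unique if swaps are required to produce natural activations exactly.

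**Keywords:** identifiability, mechanistic interpretability, causal abstraction, interchange interventions, wide neural networks

## 1 Introduction

Mechanistic interpretability tries to recover the algorithm that a network runs. *Causal abstraction* makes this goal precise (Geiger et al., 2021). The algorithm is written as a causal model, and each of its variables is *aligned* with a part of the hidden state. Overwriting that part with its value on another input should then have the same effect as overwriting the variable. The rate of agreement is the *interchange intervention accuracy* (IIA). Distributed alignment search maximizes it over rotations of the hidden state (Geiger et al., 2024).

Such a test is informative only if wrong algorithms fail it. Méloux et al. (2025) posed this as a question of *identifiability* and found several perfectly aligned algorithms in small networks. Sutter et al. (2025) proved that essentially every algorithm passes if the alignment may be an arbitrary bijection. They called the resulting choice the *non-linear representation dilemma*: assume that features are linear, or lose the content of the test. Their theorem leaves open the case used in practice:

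> Does restricting alignments to rotations make the test able to tell algorithms apart?

We answer in the negative for wide networks that stay near their initialization.

| | Alignment | Network | Conclusion |
|---|---|---|---|
| Sutter et al. (2025) | arbitrary bijections | injective, countable inputs | every algorithm passes |
| Proposition 1 | orthogonal | any, under measurable conditions | any single variable passes |
| Theorem 1 | orthogonal, one direction per variable | wide, near initialization | every algorithm passes |
| Proposition 2 | orthogonal and closed | any | locations are unique |

**Contributions.**

1. We give a deterministic finite-width condition under which any counterfactual behavior of one variable can be realized (Proposition 1).
2. Our main result covers whole algorithms, with variables in several layers and simultaneous interventions (Theorem 1). It concerns population accuracy, so held-out data cannot detect the problem.
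3. We show that exact closure of the set of activations under swaps restores uniqueness (Proposition 2). Theorem 1 shows that approximate closure does not.

**Overview.** Section 2 sets up the problem. Section 3 states and proves the main result, and Section 4 treats closure. Section 5 reviews earlier work. Technical lemmas are proved in Appendix A.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $e_j$ for the standard basis vectors. The norm $\|\cdot\|$ is Euclidean on vectors and spectral on matrices. Limits of random quantities are in probability as the width $m\to\infty$, and $O_P,o_P$ have their usual meaning. For $M$ of full column rank, $\operatorname{pol}(M)=M(M^\top M)^{-1/2}$ has orthonormal columns.

## 2 Problem Setting, Algorithms & Alignments

### 2.1 The Network

Inputs lie in a compact set $\mathcal X\subset\mathbb R^{d_0}$. The network has $L\ge2$ hidden layers of width $m$ and $k$ logits:
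$$z^1=W^1x+b^1,\qquad z^l=\tfrac1{\sqrt m}W^lh^{l-1}+b^l,\qquad h^l=\sigma(z^l),\qquad f=\tfrac1{\sqrt m}Vh^L .$$
It predicts the class with the largest logit. We collect the parameters in $\theta$.

**Assumption 1 (Activation).** The function $\sigma$ is Lipschitz and not affine. Its derivative exists and is uniformly continuous on each of $(-\infty,0)$ and $(0,\infty)$. We set $\sigma'(0)=0$ where it is undefined.

This covers ReLU, tanh, GELU and SiLU.

**Assumption 2 (Initialization).** All entries of the initial parameter $\theta_0$ are independent standard Gaussians.

Let $\operatorname{dist}(\theta,\theta')$ be $m^{-1/2}$ times the largest of the norms $\|W^l-W'^l\|$, $\|b^l-b'^l\|$ and $\|V-V'\|$. Each initial matrix and bias has norm of order $\sqrt m$, so this is a relative distance.

### 2.2 Algorithms and Experiments

**Definition 1 (Algorithm).** An *algorithm* has variables $a_1,\dots,a_n\in[q]$ and an output $y\in[k]$, defined by Borel mechanisms
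$$a_i=F_i(x,a_{\mathrm{pa}(i)}),\qquad y=F(x,a_1,\dots,a_n).$$
A *placement* is a map $\ell:[n]\to[L-1]$ such that $\ell(j)<\ell(i)$ for every parent $j\in\mathrm{pa}(i)$.

**Definition 2 (Experiment).** An *experiment* $\omega=(x,x_1,\dots,x_n,I)$ consists of a base input, $n$ source inputs and a set $I\subseteq[n]$. The algorithm is run on $x$, but each $a_i$ with $i\in I$ is overwritten by its natural value on $x_i$. We write $a_i^-(\omega)$ for the value before overwriting, $a_i(\omega)$ for the value after, and $y(\omega)$ for the output. The experiment is *proper* if $x_i\ne x$ for some $i\in I$.

Let $\Omega$ be the set of experiments. We write $\omega^{(i)}=(x_i,x_i,\dots,x_i,\emptyset)$ for the natural run on the $i$th source.

### 2.3 Alignments

**Definition 3 (Alignment).** An *alignment* is a list of unit vectors $u_1,\dots,u_n\in\mathbb R^m$ in which vectors placed in the same layer are orthogonal. In the *patched run* of $\omega$, the network receives $x$, and layer $l$ passes on
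$$h^l_+=h^l+\sqrt m\sum_{i:\,\ell(i)=l}d_iu_i,\qquad d_i=\mathbf 1\{i\in I\}\,\frac{\langle u_i,\;h^l(\omega^{(i)})-h^l\rangle}{\sqrt m},\tag{1}$$
in place of $h^l$. For a distribution $\pi$ on $\Omega$, the IIA is the probability that the patched run predicts $y(\omega)$.

Thus the coordinate along $u_i$ is replaced by its value on the source. In an improper experiment every patch is the identity, so the experiment succeeds exactly when the network and the algorithm agree on $x$.

**A motivating example.** In the hierarchical equality task, the input is $x=(s,t,s',t')$ and the label says whether the tests $s=t$ and $s'=t'$ have the same outcome. The intended algorithm stores these two outcomes. A rival picks an arbitrary Boolean function $g$, stores $g(x)$ and $g(x)\oplus y(x)$, and returns their XOR. The two algorithms compute the same function but make different counterfactual predictions. We will see that one network can score an IIA of one for both.

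## 3 Unidentifiability under Orthogonal Alignments

### 3.1 A First Insight: One Variable at One Site

A patch reads from the activations and writes through the gradients. If these span different spaces, the two roles can be designed separately. Makelov et al. (2024) used this separation to build misleading directions. The next result extends their construction to arbitrary tables of counterfactuals, in any architecture.

Consider $N$ inputs with activations $h_1,\dots,h_N\in\mathbb R^m$ at one site. Let $D_a(h)$ be the scalar output on input $a$ when the site is set to $h$. Suppose that
$$|D_a(h_a+p)-D_a(h_a)-\langle g_a,p\rangle|\le\tfrac\beta2\|p\|^2\quad\text{for all }p .$$
Let $H$ and $G$ have columns $h_a$ and $g_a$. Let $\tilde H$ be the projection of $H$ off the span of $G$, and define $\tilde G$ symmetrically. Denote their smallest singular values by $s_H$ and $s_G$.

**Proposition 1 (Any table for one variable).** Let $v:[N]\to[q]$ be any variable. Let $t:[N]\times[q]\to[-1,1]$ be any table with $t(a,v(a))=D_a(h_a)$. If $m\ge2N+q$ and $s_Gs_H\ge8N$, there is an orthogonal projector $P$ of rank at most $q-1$ such that
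$$\big|D_a\big(h_a+P(h_b-h_a)\big)-t(a,v(b))\big|\le 8\beta N/s_G^2\quad\text{for all }a,b .$$

*Proof.* The matrix $M_{ab}=t(a,v(b))-t(a,q)$ has rank at most $q-1$ and norm at most $2N$. Write $M=AC^\top$, where $A$ has $\operatorname{rank}M$ orthonormal columns. Put
$$Y=\tfrac{s_G}2\,\tilde G(\tilde G^\top\tilde G)^{-1}A+\tfrac2{s_G}\,\tilde H(\tilde H^\top\tilde H)^{-1}C .$$
Then $G^\top Y=\frac{s_G}2A$, $H^\top Y=\frac2{s_G}C$ and $\|Y\|\le\frac12+\frac{4N}{s_Gs_H}\le1$.

Take $\Xi$ with orthonormal columns orthogonal to those of $G$ and $H$. The matrix $U=Y+\Xi(\mathrm{Id}-Y^\top Y)^{1/2}$ has orthonormal columns, and $P=UU^\top$ satisfies $G^\top PH=M$. For $p=P(h_b-h_a)$ we get
$$\langle g_a,p\rangle=t(a,v(b))-D_a(h_a),\qquad \|p\|=\tfrac2{s_G}\|M(e_b-e_a)\|\le4\sqrt N/s_G .\qquad\blacksquare$$

This first-order argument cannot handle whole algorithms. To first order, the effects of two patches in one layer add. If each of them flips a binary prediction, then so do both together, which is wrong for XOR. For the same reason, Definition 1 excludes the last hidden layer.

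To get past this obstacle, we give each direction a third component, a random *tag*. Tags record in the hidden state which patches have occurred. The later nonlinearities then make the gradients depend on that record.

### 3.2 Every Algorithm Is Aligned

**Theorem 1 (Unidentifiability).** Let Assumptions 1 and 2 hold. Fix an algorithm with a placement, a Borel distribution $\pi$ on $\Omega$, and $\varepsilon\in(0,\frac12)$. There exist $\gamma>0$, $m_0$ and scales $\alpha_l>0$ such that, for every $m\ge m_0$, the following holds with probability at least $1-\varepsilon$ over $\theta_0$.

There are an alignment and a set $\Omega_*$ with $\pi(\Omega_*)\ge1-\varepsilon$ such that, for **every** $\theta$ with $\operatorname{dist}(\theta,\theta_0)\le\gamma$ and every $\omega\in\Omega_*$, the patched run satisfies:

1. **[Outputs]** If $\omega$ is proper, logit $y(\omega)$ exceeds every other logit by at least $1/\varepsilon$.
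2. **[Variables]** For every $i$, with $l=\ell(i)$, we have $\big|\langle u_i,h_+^l\rangle/(\alpha_l\sqrt m)-a_i(\omega)\big|\le\varepsilon$.
3. **[Small patches]** Every $h^l_+$ is within $\varepsilon\sqrt m$ of the natural activation on the base input.

**Outputs.** The IIA is at least $1-\varepsilon$ minus the rate at which the network and the algorithm disagree on the base input. If experiments are almost surely proper, even the untrained network passes.

**Variables.** Each direction is an accurate linear probe for its variable, including after upstream interventions. Checking intermediate values therefore does not expose the alignment.

**Small patches.** Natural activations have norm of order $\sqrt m$. Requiring patched activations to be near natural ones, within any fixed relative tolerance, does not expose it either.

**Training.** The alignment depends on $\theta_0$ but not on $\theta$, and $\gamma$ does not shrink with the width. In lazy training, the distance from the initialization tends to zero as $m$ grows (Lee et al., 2019), so such networks are covered.

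**Corollary 1 (Perfect accuracy).** Let $\mathcal X$ be finite, and fix $n$, $q$ and $\varepsilon'>0$. There are $\gamma>0$ and $m_0$ such that, for $m\ge m_0$, the following holds with probability at least $1-\varepsilon'$. Take any network within distance $\gamma$ of $\theta_0$, any algorithm with $n$ variables in $[q]$ that computes the same labels, and any placement. Then some alignment succeeds on every experiment.

*Proof.* There are finitely many experiments, algorithms and placements. Apply Theorem 1 with $\pi$ uniform and $\varepsilon<1/|\Omega|$ small enough for a union bound. $\blacksquare$

In the motivating example, this applies to the intended algorithm and to all its rivals at once, in any of the first $L-1$ layers.

### 3.3 Proof of Theorem 1

Let $E$ be the event that every matrix and bias in $\theta_0$ has norm at most $3\sqrt m$. Its probability tends to one. We use three lemmas.

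**Lemma 1 (Stability).** There is a constant $C$, depending only on $\sigma,L,n,\mathcal X$, such that the following holds on $E$. Let $\theta,\theta'$ be within distance 1 of $\theta_0$, let $u,u'$ be alignments, and put $\Delta=\operatorname{dist}(\theta,\theta')+\max_i\|u_i-u_i'\|$. For every experiment:

- hidden vectors have norm at most $C\sqrt m$;
- the two patched runs differ by at most $C\sqrt m\,\Delta$ in pre-activations, hidden vectors and logits, and by at most $C\Delta$ in the amplitudes $d_i$;
- the hidden vectors of a patched run are within $C\sqrt m\max_i|d_i|$ of those of the natural run.

For a bounded measurable map $\phi$ from $\Omega$ to a separable Hilbert space, let $\mathcal F(\phi)$ be the sigma-field it generates. Let $Z$ be the centered Gaussian process with covariance $\langle\phi(\omega),\phi(\omega')\rangle+1$. For $s\in\{\sigma,\sigma'\}$ put $K_s(\omega,\omega')=\mathbb E\,s(Z(\omega))s(Z(\omega'))$.

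**Lemma 2 (Density).** Let $\chi$ be a bounded, nowhere zero, $\mathcal F(\phi)$-measurable map into a separable Hilbert space. For every distribution $\nu$ on $\Omega$, the functions
$$K_s(\cdot,\omega')\,\langle\chi(\cdot),\chi(\omega')\rangle,\qquad\omega'\in\Omega,$$
span a dense subspace of $L^2(\mathcal F(\phi),\nu)$. Moreover, the $L^2$-valued map $\omega\mapsto\sigma(Z(\omega))$ generates $\mathcal F(\phi)$.

Say that random vectors $h(\omega)\in\mathbb R^m$ *have limit* $\phi$ if $\langle h(\omega),h(\omega')\rangle/m\to\langle\phi(\omega),\phi(\omega')\rangle$ for all $\omega,\omega'$.

**Lemma 3 (Forward limit).** Suppose $h$ has limit $\phi$, and $z=Wh/\sqrt m+b$ with $W,b$ standard Gaussian and independent of $h$. Then $\langle s(z(\omega)),s(z(\omega'))\rangle/m\to K_s(\omega,\omega')$. The same holds in the first layer with $\phi(\omega)=x$.

We fix an arbitrary sequence $\gamma_m\to0$ and prove the conclusion with radius $\gamma_m$ and probability tending to one. The scales $\alpha_l$ will not depend on the sequence. This suffices: if the theorem failed, it would fail with $\gamma=1/j$ along some increasing sequence of widths $m_j$.

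**Step 1: a code that separates inputs.** Partition $\mathcal X$ into $J$ Borel cells. Call $\omega$ *separated* if every source $x_i\ne x$ lies in a different cell from $x$. When the cells have small enough diameter, the other experiments have $\pi$-mass at most $\varepsilon/4$.

Put $\eta=\varepsilon/(8J)$. Let $\kappa:\mathcal X\to\{0,4\eta,\dots,4\eta(J-1)\}$ take a different value on each cell, so that $0\le\kappa<\varepsilon/2$. Let $\nu$ be the average of the laws of $\omega,\omega^{(1)},\dots,\omega^{(n)}$ under $\pi$.

**Step 2: reading and tagging.** We build a preliminary alignment $\bar u$ layer by layer. Bars denote its patched runs at $\theta_0$. We maintain three properties:

- the directions in layer $l$ depend only on layers $1,\dots,l$ and on auxiliary randomness;
- $\bar d_i(\omega)\to\delta_i(\omega)$ for bounded measurable deterministic functions $\delta_i$;
- $\bar h^l_+$ has a limit $\phi_+^l$ that generates $\mathcal F_l$, the sigma-field of $x$ and the $\delta_i$ with $\ell(i)\le l$.

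We start from $\phi^0_+(\omega)=x$. At layer $l$, let $Z^l$, $K^l$ and $\dot K^l$ be the process and the kernels $K_\sigma$, $K_{\sigma'}$ associated with $\phi_+^{l-1}$. By Lemmas 2 and 3, $\bar h^l$ has the limit $\phi^l=\sigma(Z^l)$, which generates $\mathcal F_{l-1}$. If the layer holds no variable, put $\phi_+^l=\phi^l$.

Otherwise, we use decoded values, defined recursively by
$$\hat a_i^-=F_i(x,\hat a_{\mathrm{pa}(i)}),\qquad \hat a_i=\hat a_i^-+\operatorname{round}(\delta_i/\alpha_{\ell(i)}),$$
where values outside $[q]$ are replaced by 1. For $\ell(i)=l$, the function $c_i=\hat a_i^-+\kappa(x)$ is already defined and is $\mathcal F_{l-1}$-measurable. Lemma 2 with $\chi=1$ gives a finite sum $\rho_i=\sum_j\lambda_{ij}K^l(\cdot,\omega_j)$ such that
$$\nu\{|\rho_i-c_i|>\eta\}\le\frac{\varepsilon}{4n(n+1)} .\tag{2}$$
We call the experiments $\omega_j$ *anchors*.

Let $R$ have columns $r_i=m^{-1/2}\sum_j\lambda_{ij}\bar h^l(\omega_j)$. Then $\langle r_i,\bar h^l(\omega)\rangle/\sqrt m\to\rho_i(\omega)$, and $R^\top R$ tends to a deterministic matrix $\Gamma$. Choose $0<\alpha_l\le\varepsilon/(2Cq)$ with $\alpha_l^2\|\Gamma\|<1$.

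Draw a fresh matrix of tags $\Xi$, shaped like $R$, with independent $N(0,1/m)$ entries. Set
$$Y=\alpha_lR+\Xi\,(\mathrm{Id}-\alpha_l^2\Gamma)^{1/2},\qquad \bar U_l=\operatorname{pol}(Y).$$
The columns of $\bar U_l$ are the directions $\bar u_i$ of this layer.

We have $\Xi^\top\Xi\to\mathrm{Id}$ and $\Xi^\top\bar h^l(\omega)/\sqrt m\to0$ for every $\omega$. Hence $Y^\top Y\to\mathrm{Id}$ and $\|\bar U_l-Y\|\to0$. By (1),
$$\delta_i(\omega)=\alpha_l\,\mathbf 1\{i\in I\}\big(\rho_i(\omega^{(i)})-\rho_i(\omega)\big).\tag{3}$$
Write $\delta^l$ for the vector of these amplitudes. Then $\bar h^l_+$ has the limit
$$\phi^l_+=\Big(\phi^l+\alpha_l\sum_{i,j}\delta_i\lambda_{ij}\phi^l(\omega_j),\ \ (\mathrm{Id}-\alpha_l^2\Gamma)^{1/2}\delta^l\Big),$$
with values in an orthogonal direct sum. The second component determines $\delta^l$, and the first then determines $\phi^l$. So $\phi_+^l$ generates $\mathcal F_l$, which completes the induction.

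**Step 3: decoding is correct.** Call $\omega$ *good* if, for every $i$, the bound $|\rho_i-c_i|\le\eta$ holds at both $\omega$ and $\omega^{(i)}$. By (2), the other experiments have $\pi$-mass at most $\varepsilon/4$.

On natural runs $\delta=0$, so $\hat a=a$. Let $\omega$ be good, and suppose the parents of $i$ are decoded correctly, so that $\hat a_i^-=a_i^-$. If $i\notin I$, then $\delta_i=0$ and $\hat a_i=a_i$. If $i\in I$, then (3) gives
$$\Big|\frac{\delta_i}{\alpha_{\ell(i)}}-(a_i-a_i^-)-\big(\kappa(x_i)-\kappa(x)\big)\Big|\le2\eta .\tag{4}$$
Since $\varepsilon/2+2\eta<3/8$, rounding again yields $\hat a_i=a_i$. Thus $\hat y:=F(x,\hat a)$ equals $y$ on good experiments. We also have $|\delta_i|\le q\alpha_{\ell(i)}$ there.

Suppose that $\omega$ is also separated and proper. Then $4\eta\le|\kappa(x_i)-\kappa(x)|<1/4$ for some $i\in I$. Since $a_i-a_i^-$ is an integer, (4) implies
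$$\|\delta(\omega)\|\ge\delta_*:=2\eta\min_i\alpha_{\ell(i)} .$$

**Step 4: writing.** Define the Jacobians along the preliminary run by
$$G^L=V/\sqrt m,\qquad G^{l-1}(\omega)=G^l(\omega)D^l(\omega)W^l/\sqrt m,\qquad D^l=\operatorname{diag}\sigma'(\bar z^l).$$
They treat the vectors added in (1) as constants. Put $\Theta^l=\prod_{j=l+1}^L\dot K^j$.

**Lemma 4 (Backward limit).** For all $\omega,\omega'$ we have $G^l(\omega)G^l(\omega')^\top\to\Theta^l(\omega,\omega')\,\mathrm{Id}_k$. Moreover, $G^l(\omega)\bar U_l\to0$ and $\bar f(\omega)=O_P(1)$, and the columns of $G^l(\omega)$ satisfy $\sum_{j}\|G^l_{\cdot j}\|^4=O_P(1/m)$.

The functions
$$\psi_i=\mathbf 1\{\|\delta\|\ge\delta_*\}\,\frac{\delta_i}{\|\delta\|^2}\,e_{\hat y}\in\mathbb R^k$$
are bounded and $\mathcal F_{L-1}$-measurable. By Step 3, $\sum_i\delta_i\psi_i=e_y$ on experiments that are good, separated and proper.

Apply Lemma 2 to each coordinate of $\psi_i$, with
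$$\phi=\phi_+^{L-1},\qquad s=\sigma',\qquad \chi=\bigotimes_{\ell(i)<j<L}\sigma'(Z^j).$$
The map $\chi$ is nowhere zero because each $Z^j(\omega)$ has variance at least one. We obtain finite sums $\tilde\psi_i=\sum_j\Theta^{\ell(i)}(\cdot,\omega'_j)\mu_{ij}$, with $\mu_{ij}\in\mathbb R^k$, arbitrarily close to $\psi_i$ in $L^2(\pi)$.

Since $\delta$ is bounded, we can arrange that $T=\sum_i\delta_i\tilde\psi_i$ is within $1/4$ of $\sum_i\delta_i\psi_i$ outside a set of $\pi$-mass $\varepsilon/4$. Let $\Omega_0$ consist of the good, separated experiments outside that set. Then $\pi(\Omega_0)\ge1-3\varepsilon/4$.

Put $w_i=\sum_jG^{\ell(i)}(\omega'_j)^\top\mu_{ij}$. By Lemma 4,
$$\|w_i\|=O_P(1),\qquad G^{\ell(i)}(\omega)w_i\to\tilde\psi_i(\omega).\tag{5}$$
Let $\tau=(\gamma_m+m^{-1/2})^{1/2}$ and $B=\tau\sqrt m$. Then $\tau\to0$, $\gamma_m/\tau\to0$ and $B\to\infty$. The final directions in layer $l$ are the columns of
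$$U_l=\operatorname{pol}\big(\bar U_l+\tau\,[w_i]_{\ell(i)=l}\big).$$
The matrix inside has Gram matrix $\mathrm{Id}+O_P(\tau)$, so
$$u_i=\bar u_i+\tau w_i+\bar U_l\,O_P(\tau)+O_P(\tau^2).\tag{6}$$

**Step 5: linearization.** Fix $\omega$ and compare the runs with $u$ and $\bar u$ at $\theta_0$. By Lemma 1, $d_i-\bar d_i=O_P(\tau)$, and $\Delta z^l:=z^l-\bar z^l$ has norm $O_P(B)$. By (6), the vectors added in layer $l$ differ by
$$p^l=\sqrt m\sum_{\ell(i)=l}(d_iu_i-\bar d_i\bar u_i)=B\sum_{\ell(i)=l}\bar d_iw_i+\bar U_l\,O_P(B)+o_P(B).\tag{7}$$
Let $\epsilon^l=\sigma(z^l)-\sigma(\bar z^l)-D^l\Delta z^l$. Then $h^l_+-\bar h^l_+=D^l\Delta z^l+\epsilon^l+p^l$ and $\Delta z^1=0$. Unrolling gives the exact identity
$$f-\bar f=\sum_{l=1}^LG^l(\epsilon^l+p^l).\tag{8}$$

We claim that $G^l\epsilon^l=o_P(B)$. Let $S$ be the set of neurons $j$ with $|\bar z^l_j|\le\sqrt\tau$ or $|\Delta z^l_j|\ge\sqrt\tau$. Because of the independent Gaussian bias, the first condition holds for at most $m\sqrt\tau$ neurons in expectation. The second holds for at most $\|\Delta z^l\|^2/\tau=O_P(m\tau)$ neurons. Hence $|S|=o_P(m)$.

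Outside $S$, the pre-activation does not cross zero. Assumption 1 then gives $|\epsilon^l_j|\le o(1)|\Delta z^l_j|$ uniformly in $j$. Since $\|G^l\|=O_P(1)$, these neurons contribute $o_P(B)$.

On $S$ we use $|\epsilon^l_j|\le2\operatorname{Lip}(\sigma)|\Delta z_j^l|$, together with Cauchy–Schwarz and Lemma 4:
$$\sum_{j\in S}\|G^l_{\cdot j}\|^2\le\Big(|S|\sum_j\|G^l_{\cdot j}\|^4\Big)^{1/2}=o_P(1).$$
This proves the claim. Combining (5), (7), (8) and Lemma 4, we conclude that
$$f(\omega)/B\to T(\omega).\tag{9}$$

**Step 6: conclusion.** By Lemma 1, replacing $\theta_0$ by any $\theta$ within distance $\gamma_m$ changes the logits by at most $C\gamma_m\sqrt m=o(B)$. It changes the hidden vectors by $o(\sqrt m)$ and the amplitudes by $o(1)$. So for each $\omega\in\Omega_0$, the following hold with probability tending to one, uniformly in $\theta$.

- If $\omega$ is proper, $T(\omega)$ is within $1/4$ of $e_y$. By (9), the margin is at least $B/3\ge1/\varepsilon$.
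- The normalized coordinate along $u_i$ after patching tends to $\rho_i(\omega^{(i)})$ if $i\in I$, and to $\rho_i(\omega)$ otherwise. In both cases the limit is within $\varepsilon/2+\eta<\varepsilon$ of $a_i(\omega)$.
- Since $C\max_i|\delta_i|\le\varepsilon/2$, Lemma 1 gives the bound on the patches.

By dominated convergence, the expected $\pi$-mass of the experiments in $\Omega_0$ where one of these fails tends to zero. By Markov's inequality, this mass is at most $\varepsilon/4$ with probability tending to one over $\theta_0$ and the tags. Fubini's theorem then supplies suitable tags for a set of $\theta_0$ of probability tending to one. $\blacksquare$

## 4 Uniqueness via Closed Patches

Theorem 1 produces patched activations that are almost natural. We now require them to be exactly natural. Let $\mathcal A\subset\mathbb R^m$ be the set of natural activations at one site of any network, and assume it is bounded. Put $\mathcal S=\operatorname{span}(\mathcal A-\mathcal A)$.

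**Definition 4 (Closed projector).** An orthogonal projector $P$ is *closed* if $h+P(h'-h)\in\mathcal A$ for all $h,h'\in\mathcal A$. It *carries* a function $a$ on $\mathcal A$ if $P(h-h')=0$ implies $a(h)=a(h')$.

A closed projector preserves $\mathcal S$, and its patches depend only on its restriction to $\mathcal S$. We identify it with that restriction.

**Proposition 2 (Unique locations).** There is a unique orthogonal decomposition $\mathcal S=\mathcal S_1\oplus\dots\oplus\mathcal S_p$ into nonzero subspaces whose partial sums are exactly the ranges of the closed projectors. Every function on $\mathcal A$ is carried by a unique smallest closed projector.

The first part of the proof is the classical argument that $L$-projections commute (Cunningham, 1960).

*Proof.* The function $N(v)=\sup_{h,h'\in\mathcal A}\langle v,h-h'\rangle$ is a norm on $\mathcal S$. If $P$ is closed, then $\mathcal A=P\mathcal A+(\mathrm{Id}-P)\mathcal A$, and hence $N(v)=N(Pv)+N(v-Pv)$.

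Let $Q$ also be closed, and let $v=Qv$. Splitting first by $P$ and then by $Q$ gives
$$N(v)=N(QPv)+N(v-QPv)+2N\big((\mathrm{Id}-Q)Pv\big)\ge N(v)+2N\big((\mathrm{Id}-Q)Pv\big).$$
So $P$ preserves the range of $Q$. Since $P$ is symmetric, it commutes with $Q$.

Exchanging $h$ and $h'$ shows that $\mathrm{Id}-P$ is closed. Patching twice shows that $PQ$ is closed. The closed projectors therefore form a finite Boolean algebra, and its atoms give the decomposition.

Finally, suppose that $P$ and $Q$ carry $a$ and that $PQ(h-h')=0$. The point $h''=h'+P(h-h')$ lies in $\mathcal A$ and satisfies $P(h''-h)=0$ and $Q(h''-h')=0$. Hence $a(h)=a(h'')=a(h')$, so $PQ$ carries $a$. The product of all closed projectors that carry $a$ is the smallest one. $\blacksquare$

Closure thus fixes the candidate subspaces before any algorithm is proposed. It is a strong requirement, and the decomposition may be trivial.

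## 5 Related Work

**Vacuity of causal abstraction.** The closest result is that of Sutter et al. (2025). They work on a countable input space and assume, among other conditions, that the network solves the task, is injective on inputs, and can reach every output from every layer. They obtain exact alignment through unrestricted bijections. Theorem 1 obtains alignment with rotations and one dimension per variable, and it allows continuous inputs. In exchange, it assumes large width and proximity to a Gaussian initialization, and it is exact only on finite input spaces. Its source values also come only from natural runs, not from runs that are themselves patched.

**Misleading linear alignments.** Makelov et al. (2024) showed that a patch can combine a causally disconnected direction with a dormant one. Our reading and writing components follow that idea. The tags, which produce arbitrary interactions between patches, are what extend it to whole algorithms.

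Several experiments point the same way. Geiger et al. (2024) observed above-chance IIA in very wide untrained networks. Arora et al. (2024) fitted alignments to arbitrary control tasks, and Méloux et al. (2025) enumerated competing explanations. To our knowledge, no earlier theorem shows that orthogonal alignments realize every algorithm.

Grant et al. (2025) study patches that leave the natural activations, the concern behind Section 4. Joshi et al. (2026) and Lin and Liu (2026) call for explicit identification assumptions in interpretability.

**Wide networks.** The kernels in Lemmas 3 and 4 are those of Jacot et al. (2018), and Lemma 4 uses the standard Gaussian conditioning technique (see Yang, 2020). Lemma 2 is a Hilbert-space variant of the non-polynomial criterion of Leshno et al. (1993). The gap between activations of size $\sqrt m$ and gradients of constant size also underlies adversarial examples in random networks (Bartlett et al., 2021).

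## 6 Conclusion

Linearity does not make causal abstraction identifiable. In wide networks near their initialization, every algorithm that admits a placement passes the interchange test, with accurate probes and small patches. A high IIA is evidence for an algorithm only together with a further condition, such as closure or the failure of rival algorithms under the same search.

Theorem 1 is an existence result for multilayer perceptrons. It gives no rates for $m_0$ or $\gamma$, and it does not show that a particular search procedure finds the alignment. Some bound on $\gamma$ is necessary, since the network with $V=0$ lies at distance about one. Whether strong feature learning generally restores identifiability remains open. For a given trained network and one variable, Proposition 1 provides a sufficient condition for failure that can be measured.

## Appendix A. Technical Lemmas

**Proof of Lemma 1.** All matrices and biases involved have norm at most $4\sqrt m$. Each layer is therefore Lipschitz in the preceding hidden vector, with a constant independent of $m$. A patch gives
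$$h_+=\Big(\mathrm{Id}-\sum_iu_iu_i^\top\Big)h+\sum_iu_iu_i^\top h(\omega^{(i)}),$$
where the sums run over the patched variables of the layer. Induction over layers, first for natural runs and then for patched runs, bounds the norms.

The same induction bounds the differences, using
$$\|Wh-W'h'\|\le\|W-W'\|\,\|h\|+\|W'\|\,\|h-h'\|,\qquad\|uu^\top-u'u'^\top\|\le2\|u-u'\| .$$
For the last claim, a patched run differs from the natural run through at most $n$ added vectors of norms $\sqrt m\,|d_i|$. $\blacksquare$

**Proof of Lemma 2.** Write $Z=\zeta(\phi)+b$, where $\zeta$ is an isonormal Gaussian process and $b$ is an independent standard Gaussian. The map $p\mapsto s(\zeta(p)+b)$ is continuous into $L^2$.

First suppose that $\psi\in L^2(\mathcal F(\phi),\nu)$ satisfies $\iint\psi(\omega)\psi(\omega')K_s\,d\nu\,d\nu=0$. Then the random variable $\int\psi\,s(Z)\,d\nu$ vanishes. For a vector $a$ and a real $t$, multiply it by $\exp\big(\zeta(a)+tb-(\|a\|^2+t^2)/2\big)$ and take expectations. This shifts the mean of $Z(\omega)$ by $\langle a,\phi(\omega)\rangle+t$, so
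$$\int s(t+z)\,g_a(z)\,dz=0\ \text{ for all }t,\qquad g_a(z)=\int\psi\;\mathcal N\big(z;\langle a,\phi\rangle,1+\|\phi\|^2\big)\,d\nu .$$
Here $\mathcal N$ is the Gaussian density, and $g_a$ is a Schwartz function.

By Assumption 1, $s$ is a tempered distribution and is not a polynomial. The support of its Fourier transform therefore contains some $\xi\neq0$. Taking Fourier transforms in $t$ gives
$$\int\psi\,e^{-(1+\|\phi\|^2)\xi^2/2}\,e^{\mathrm i\xi\langle a,\phi\rangle}\,d\nu=0\quad\text{for all }a .$$
A finite signed measure on a separable Hilbert space is determined by its characteristic functional. Since $\psi$ is a function of $\phi$, it follows that $\psi=0$ almost everywhere.

Now let $\psi$ be orthogonal to all the functions in the statement. Let $\chi_j$ be the coordinates of $\chi$ in an orthonormal basis. Then
$$\sum_j\iint(\psi\chi_j)(\omega)\,(\psi\chi_j)(\omega')\,K_s\,d\nu\,d\nu=0 .$$
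Every term is nonnegative, so $\psi\chi_j=0$ almost everywhere for every $j$. Since $\chi$ is nowhere zero, $\psi=0$. This proves density.

Applying the first argument to two-point distributions shows that $p\mapsto\sigma(\zeta(p)+b)$ is injective. By the Lusin–Souslin theorem, a continuous injection between Polish spaces has a Borel inverse on its image. This gives the last claim. $\blacksquare$

**Proof of Lemma 3.** Given $h$, the pairs $(z_j(\omega),z_j(\omega'))$ are independent and identically distributed Gaussian vectors. Their covariance converges, and their marginal variances are at least one. Since $s$ has at most linear growth and is continuous away from zero, the conditional mean of $s(z_j(\omega))s(z_j(\omega'))$ tends to $K_s(\omega,\omega')$. The conditional variance of the average over $j$ is $O_P(1/m)$. $\blacksquare$

**Proof of Lemma 4.** The preliminary runs do not involve $V$. Thus $G^l=VM/\sqrt m$, where $M$ is independent of $V$ and $\|M\|=O_P(1)$. Condition on everything except $V$. Each column of $G^l$ and of $G^l\bar U_l$ is then centered Gaussian with covariance $O_P(1/m)$, and $\bar f$ is centered Gaussian with covariance $O_P(1)$. This proves the last three claims.

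For the first claim, let $\mathcal E$ be the finite set consisting of $\omega$, $\omega'$, the anchors of Step 2, and all their source runs. The preliminary runs of $\mathcal E$ can be computed together, layer by layer. This computation uses $W^j$, for $j\ge2$, only through $W^j\Pi_j$. Here $\Pi_j$ projects onto the span of the at most $|\mathcal E|$ vectors that enter layer $j$.

Take fresh standard Gaussian matrices $W'^j$ and put
$$\tilde W^j=W^j(\mathrm{Id}-\Pi_j)+W'^j\Pi_j .$$
Given the earlier layers and $W^j\Pi_j$, the matrix $\tilde W^j$ is standard Gaussian, and the later computation does not use it. Hence $\tilde W^2,\dots,\tilde W^L,V$ are independent of each other and of the hidden vectors and pre-activations of these runs.

Define $\tilde G^l$ like $G^l$, with $\tilde W^j$ in place of $W^j$ and the same $D^j$. Each $W^j-\tilde W^j$ has rank at most $|\mathcal E|$ and norm $O_P(\sqrt m)$. So $G^l-\tilde G^l=VM'/\sqrt m$, where $M'$ is independent of $V$, has bounded rank, and has norm $O_P(1)$. It follows that $\|G^l-\tilde G^l\|\to0$.

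Finally, put $A^{L+1}=\mathrm{Id}_k$ and
$$A^j=\tilde G^j(\omega)D^j(\omega)D^j(\omega')\tilde G^j(\omega')^\top .$$
Condition on the pre-activations and, if $j<L$, on $\tilde G^{j+1}$. The $m$ pairs of columns of $\tilde G^j(\omega)$ and $\tilde G^j(\omega')$ are then independent centered Gaussian vectors, with covariance $O_P(1/m)$ and cross-covariance $A^{j+1}/m$. For any bounded diagonal matrix $\Lambda$ determined by the pre-activations, Chebyshev's inequality gives
$$\tilde G^j(\omega)\Lambda\tilde G^j(\omega')^\top-\frac{\operatorname{tr}\Lambda}m\,A^{j+1}\to0 .$$
Take $\Lambda=D^j(\omega)D^j(\omega')$ for $j=L,\dots,l+1$. By Lemma 3, its normalized trace tends to $\dot K^j(\omega,\omega')$. Then take $\Lambda=\mathrm{Id}$ for $j=l$. $\blacksquare$
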